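# Socially Admissible Sets of Dynamic Multi-Agent Systems over Short and Long Horizons

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a quadratic dynamic multi-agent system (MAS), $n$ agents trade a resource over $N$ time steps. Suppose each agent selects a scalar state weight from a compact interval of positive numbers. A profile of weights is socially admissible if no equilibrium price exceeds a given threshold. We ask which sets of profiles can be the admissible set, with no limit on the dimensions of the agents or the size of their input matrices and initial states. If the weights come from a finite menu, two time steps produce every set. On the whole box of profiles, the answer changes at the horizon $n/2+O(1)$. For $N\ge\lfloor n/2\rfloor+3$, any two disjoint compact sets of profiles are separated by the admissible set of some MAS. For $N<\lfloor n/2\rfloor$ this is false, because in every MAS two coalitions can independently make large changes to their weights without moving any price.

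## I. INTRODUCTION

Social shaping keeps the price of a shared resource affordable by restricting the utility functions that agents may select. It was introduced for static MAS in [3], where the price was shown to be monotone in the linear utility coefficients over the proposed parameter range. A feedback approach to affordability is given in [4].

Salehi, Chen, Petersen, Ratnam and Shi [1] extended social shaping to agents with linear dynamics; see also [2]. They gave two sufficient bounds on the state weights, and a bisection algorithm whose inner step maximizes the peak price over a box of weights. These results find boxes inside the set of admissible profiles, but do not describe that set. One might expect convexity to give it some structure. For instance, lowering a weight might preserve admissibility, so that a box could be certified at its top corner.

In this paper, we ask what the admissible set can look like. The answer depends on how the horizon compares with the number of agents. Weights are scalar and bounded away from zero throughout, and the dimensions and gains of the agents are unrestricted.

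- With two time steps, every set of profiles from a finite menu is the admissible set of some MAS. This characterizes the solution sets of the social shaping problem on a menu. For $n\ge2$, one step is not enough.
- With $N\ge\lfloor n/2\rfloor+3$, admissible sets separate any two disjoint compact sets of profiles.
- With $N<\lfloor n/2\rfloor$, the price trajectory is constant on a product of two long connected sets. Consequently, some pair of disjoint compact sets is separated by no MAS.

The first two results hold for every positive supply, using agents whose state matrices are nilpotent and arbitrarily small.

These constructions are in the tradition of the Sonnenschein–Mantel–Debreu theorem [5] and of inverse theorems for convex programs [6], [7]. The former relies on income effects, which are absent here. In the latter, the objective may depend jointly on all parameters, whereas here each parameter only scales one agent's state cost.

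Counting prices as messages goes back to work such as [8]. The closest threshold result we know is [9]: approximating all symmetric functions of $n$ numbers from a sum of encodings requires $n$ dimensions. About half as many prices suffice for our problem, because each agent combines the prices with its own weight. We borrow staircase functions from proofs of Kolmogorov's superposition theorem [10], [11], and the duality between additive functions and marginals from the same literature [12]. Our lower bound is a product version of the large-fiber theorems of dimension theory; see [13], [14].

Section II states the problem. Section III shows how to make prices follow a prescribed recursion. Sections IV, V and VI treat finite menus, long horizons and short horizons. Section VII gives an example, and Section VIII concludes.

*Notation:* $\mathbf I$ is the identity matrix, and $\|\cdot\|$ is the Euclidean norm or the induced norm. Distances and diameters are measured in the maximum norm. The unit point mass at $z$ is $[z]$. A fiber of a map is the preimage of a point.

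## II. PROBLEM FORMULATION

### A. The Dynamic Multi-agent Model

We use the quadratic model of [1] with $\mathbf Q_i=q_i\mathbf I$, as in its Section V. Agent $i\in\mathcal V=\{1,\dots,n\}$ has a given initial state and the dynamics
$$\mathbf x_i(t+1)=\mathbf A_i\mathbf x_i(t)+\mathbf B_i\mathbf u_i(t),\qquad t\in\mathcal T=\{0,\dots,N-1\}.$$
Its cost is
$$J_i=q_i\sum_{t=0}^{N}\|\mathbf x_i(t)\|^2+\sum_{t\in\mathcal T}\mathbf u_i^\top(t)\mathbf R_i\mathbf u_i(t).$$
At step $t$ it owns $a_i(t)$ units of the resource and sells $e_i(t)\le a_i(t)-\mathbf u_i^\top(t)\mathbf H_i\mathbf u_i(t)$. The matrices $\mathbf R_i$ and $\mathbf H_i$ are positive definite.

We fix arbitrary total supplies $C(t)=\sum_i a_i(t)>0$, a threshold $\lambda^\dagger>0$, and a number $\alpha>0$. We also fix $\mathcal I=[\delta_{\min},\delta_{\max}]$ with $0<\delta_{\min}<\delta_{\max}$. Profiles $\mathbf q=(q_1,\dots,q_n)$ range over $\Omega=\mathcal I^n$.

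**Definition 1.** A MAS is *elementary* if, for every $i$, $\mathbf A_i^2=0$, $\|\mathbf A_i\|\le\alpha$, $\mathbf R_i=\mathbf I$, and $\mathbf H_i$ is diagonal.

### B. Equilibrium Prices

A vector $\boldsymbol\lambda=(\lambda_0,\dots,\lambda_{N-1})$ is an *equilibrium price* if the agents can maximize their payoffs $-J_i+\sum_t\lambda_te_i(t)$ with trades that sum to zero at every step.

For $\boldsymbol\lambda\ge0$, the function $J_i+\sum_t\lambda_t\mathbf u_i^\top(t)\mathbf H_i\mathbf u_i(t)$ has a unique minimizer. The corresponding consumptions $D_{it}=\mathbf u_i^\top(t)\mathbf H_i\mathbf u_i(t)$ form the *demand* $\mathbf D_i(q_i,\boldsymbol\lambda)\in\mathbb R^N$, which is continuous. Let $\mathbf C=(C(t))_{t\in\mathcal T}$.

**Lemma 1.** *There is exactly one equilibrium price $\boldsymbol\lambda^*(\mathbf q)$. It is continuous in $\mathbf q$, and it is characterized by*
$$\boldsymbol\lambda\ge0,\qquad \sum_i\mathbf D_i\le\mathbf C,\qquad \boldsymbol\lambda^\top\Big(\mathbf C-\sum_i\mathbf D_i\Big)=0.\tag{1}$$

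*Proof.* A negative price makes the payoffs unbounded. At a positive price each agent sells its whole surplus, and at a zero price every feasible trade is optimal. This gives (1).

These are the Karush–Kuhn–Tucker conditions for minimizing $\sum_iJ_i$ with total consumption at most $\mathbf C$. That problem is strictly convex and satisfies Slater's condition, and its feasible set is compact and independent of $\mathbf q$. Hence multipliers exist, and the optimal inputs are unique and continuous in $\mathbf q$. Stationarity and (1) give
$$2\lambda_tC(t)=-\sum_i\mathbf u_i^\top(t)\nabla_{\mathbf u_i(t)}J_i,$$
so the price is also unique and continuous. ∎

### C. The Shape Problem

The *admissible set* of a MAS is
$$\mathcal A=\{\mathbf q\in\Omega:\ \lambda_t^*(\mathbf q)\le\lambda^\dagger\text{ for all }t\in\mathcal T\}.$$
A range $\Theta\subset\mathcal I$ solves the social shaping problem of [1] exactly when $\Theta^n\subset\mathcal A$.

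**Definition 2.** A horizon $N$ is *universal* for $n$ agents if, for all disjoint compact sets $K_-,K_+\subset\Omega$, some MAS with horizon $N$ satisfies $K_-\subset\mathcal A$ and $K_+\cap\mathcal A=\emptyset$.

At a universal horizon, every nonempty compact subset of $\Omega$ is a Hausdorff limit of admissible sets.

## III. PROGRAMMING THE PRICES

In this section, we show that each time step can publish one sum to which all agents contribute. Let $\pi(\lambda)=(1+\lambda)^{-2}$.

We first describe a convenient class of agents. A *cascade* consists of a constant $v_0=1$ with time $t(0)=-1$, and scalar variables $v_1,\dots,v_m$ with times $t(k)\in\mathcal T$. Each variable has positive weights $w_k,r_k,h_k$ and a linear form $\ell_k(v)$. This form involves either only entries of time $t(k)$, in which case we set $\iota_k=0$, or only entries of time $t(k)-1$, in which case $\iota_k=1$. The cost of the cascade is
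$$\sum_{k=1}^m\Big\{qw_k\big[(v_k-\ell_k(v))^2+\iota_k\alpha^{-2}\ell_k(v)^2\big]+(r_k+h_k\lambda_{t(k)})v_k^2\Big\}.\tag{2}$$

**Lemma 2.** *For every cascade, there is an agent as in Definition 1 whose demand at step $t$ is $\sum_{t(k)=t}h_kv_k^2$, where $v$ minimizes (2).*

*Proof.* Take inputs $u_1,\dots,u_m$ with $\mathbf R=\operatorname{diag}(r_k)$ and $\mathbf H=\operatorname{diag}(h_k)$, and put $u_0=0$. Take states $y_k,z_k$ with
$$\begin{aligned}z_k(\tau+1)&=\iota_k\alpha^{-1}\sqrt{w_k}\,\ell_k(u(\tau)),\\ y_k(\tau+1)&=\sqrt{w_k}\,\big[u_k(\tau)-(1-\iota_k)\ell_k(u(\tau))\big]-\alpha z_k(\tau),\end{aligned}$$
starting from $y_k(0)=0$ and $z_k(0)=\alpha^{-1}\sqrt{w_k}\,\ell_k(1,0,\dots,0)$. Then $\mathbf A^2=0$ and $\|\mathbf A\|=\alpha$.

Call $\tau-t(k)$ the offset of $u_k(\tau)$. Every square in the agent's objective involves inputs of a single offset, and the initial state enters only at offset zero. Thus all inputs of nonzero offset vanish at the optimum. With $v_k=u_k(t(k))$, the remaining terms are exactly (2). Rescaling the inputs gives $\mathbf R=\mathbf I$. ∎

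**Proposition 1.** *Suppose $p_0,\dots,p_{N-1}:\Omega\to(0,\infty)$ satisfy*
$$\pi(p_t(\mathbf q))=\sum_{i=1}^n\psi_{it}\big(q_i,p_0(\mathbf q),\dots,p_{t-1}(\mathbf q)\big),\qquad t\in\mathcal T,\tag{3}$$
*where $\psi_{it}:\mathcal I\times[0,\infty)^t\to\mathbb R$ are continuous. For every $\varepsilon>0$, some elementary MAS satisfies $|\lambda_t^*-p_t|\le\varepsilon$ on $\Omega$ for all $t$.*

*Proof.* The $p_t$ are continuous, so we can choose $\Lambda$ above all their values. Let $W=\mathcal I\times[0,\Lambda]^N$ and $\eta>0$. We construct agents, and numbers $\kappa_t>0$ common to all of them, such that
$$\Big|\frac{D_{it}-C(t)/n}{\kappa_t}-\frac{\pi(\lambda_t)}n+\psi_{it}\Big|\le\eta\quad\text{on }W.\tag{4}$$

*Step 1: approximation.* Write $q=q_i$, and put
$$\xi_{-1}=\frac q{q+1},\qquad \xi_t=\frac q{q+1+\lambda_t},\qquad \gamma_t(\beta)=\frac{\beta q}{\beta q+1+\lambda_t}.$$
Let *layer $t$* consist of the monomials in $\xi_{-1},\dots,\xi_t$ in which every exponent lies in $\{1,\dots,d\}$. The functions $\xi_{-1},\dots,\xi_{t-1}$ are positive and determine $(q,\lambda_0,\dots,\lambda_{t-1})$. By the Stone–Weierstrass theorem, linear combinations of layer $t-1$ approximate any continuous function of these arguments as $d\to\infty$.

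Choose a constant $b$ exceeding every $\psi_{it}$ on $W$. As $\beta\to0$, we have $\gamma_t(\beta)/(\beta q)\to1/(1+\lambda_t)$ and $\gamma_t(1/\beta)\to1$ uniformly on $W$. Fix a small $\beta$. Then choose a common $d$, and combinations $P_{it},P'_{it}$ of layer $t-1$ close to $1/(\sqrt n\beta q)$ and $\sqrt{b-\psi_{it}}$, such that on $W$
$$\big|(\gamma_t(\beta)P_{it})^2+(\gamma_t(1/\beta)P'_{it})^2-\pi(\lambda_t)/n-b+\psi_{it}\big|\le\eta/3.\tag{5}$$

*Step 2: the cascade.* Introduce one variable for each monomial and two *bids* for each step. List layer $-1$ first. Then, for $t=0,\dots,N-1$, list the bids of step $t$ followed by layer $t$. Order each layer by increasing exponent of its last factor.

Layer $-1$ has time $0$. Layer $t\ge0$ and the bids of step $t$ have time $t$. For a monomial in layer $t$, put $\beta_k=1$ and let $\ell_k$ be the entry representing that monomial divided by $\xi_t$, where $v_0$ represents $1$. For the two bids, let $(\ell_k,\beta_k)$ be $(P_{it},\beta)$ and $(P'_{it},1/\beta)$, with monomials replaced by their variables.

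Assign levels $l_k=1,2,\dots$ along the list, except that the two bids of step $t$ share a level $l(t)$. Each $\ell_k$ involves only $v_0$ and lower levels. For small $\theta>0$, set
$$w_k=\beta_k\theta^{l_k},\qquad r_k=h_k=\theta^{l_k},$$
except that $h_k=\theta^{m+1}$ in layer $-1$, where $m$ is the length of the list.

Divide the stationarity equation of (2) for $v_k$ by $2\theta^{l_k}$. As $\theta\to0$, its coefficients converge uniformly on $W$ to those of
$$(\beta_kq+1+\lambda_{t(k)})v_k=\beta_kq\,\ell_k(v),$$
with $\lambda_{t(k)}$ replaced by $0$ in layer $-1$. This system is triangular, with diagonal entries at least $1$. Hence the monomial variables converge uniformly to their monomials, and the bids converge to $\gamma_t(\beta)P_{it}$ and $\gamma_t(1/\beta)P'_{it}$.

Let $\kappa_t=\theta^{l(t)}$. Every variable of time $t$ other than the bids has $h_k\le\theta\kappa_t$. Fix $\theta$ so small that the demand divided by $\kappa_t$ is within $\eta/3$ of the sum of the two squares in (5), and $c_t:=C(t)/n-b\kappa_t>0$.

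*Step 3: the base load.* Append a variable $\bar v_t$ at each time $t$, with form $\bar v_{t-1}$, where $\bar v_{-1}=v_0$. Give it the weights $w=M^{N-t}$ and $r=h=c_t$. These variables do not interact with the previous ones. Dividing their stationarity equations by $M^{N-t}$ shows, as in Step 2, that $\bar v_t\to1$ uniformly as $M\to\infty$. For large $M$, the added demand is within $\kappa_t\eta/3$ of $c_t$. Lemma 2 now gives (4).

*Step 4: market clearing.* Fix $\mathbf q$ and let $Z_t(\boldsymbol\lambda)=(\sum_iD_{it}-C(t))/\kappa_t$. Let $\Pi$ be the projection onto $[\pi(\Lambda),1]$. By Brouwer's theorem, some $\boldsymbol\lambda\in[0,\Lambda]^N$ satisfies
$$\pi(\lambda_t)=\Pi\big(\pi(\lambda_t)-Z_t(\boldsymbol\lambda)\big),\qquad t\in\mathcal T.$$
By (4), the argument of $\Pi$ is within $n\eta$ of $\sum_i\psi_{it}(q_i,\lambda_0,\dots,\lambda_{t-1})$. Uniform continuity and induction on $t$ show that, as $\eta\to0$, this argument tends to $\pi(p_t(\mathbf q))$ and $\lambda_t$ tends to $p_t(\mathbf q)$, uniformly in $\mathbf q$. For small $\eta$ the projection is therefore inactive, so every $Z_t$ vanishes. By Lemma 1, $\boldsymbol\lambda=\boldsymbol\lambda^*(\mathbf q)$. ∎

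**Remark 1.** With one more time step, one can also require $\mathbf H_i=\mathbf I$. Place layer $-1$ at a new initial step, give it $h_k=r_k$, and let the base loads at that step total half the supply. For small $\theta$ and large $M$, a zero price satisfies (1) at that step, and the rest of the proof is unchanged.

## IV. SOCIAL SHAPING ON FINITE MENUS

**Theorem 1.** *Let $N\ge2$, and let $\Theta_0\subset\mathcal I$ be a nonempty compact set with empty interior. For every continuous $f:\Omega\to(0,\infty)$ and every $\varepsilon>0$, some elementary MAS satisfies*
$$\big|\max_t\lambda_t^*(\mathbf q)-f(\mathbf q)\big|\le\varepsilon\qquad\text{for all }\mathbf q\in\Theta_0^n.$$

The set $\Theta_0$ may be finite, or a Cantor set of nearly full measure.

*Proof.* Split $\Theta_0$ into disjoint compact pieces, numbered $0,\dots,k-1$, so small that $f$ varies by at most $\varepsilon/2$ on each product of pieces. Let $c:\mathcal I\to[0,k-1]$ be continuous and equal to $j$ on piece $j$. Define
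$$\pi(p_0)=1-\kappa\Big(1+\sum_ik^{i-1}c(q_i)\Big),$$
with $\kappa>0$ so small that $0<p_0<\min f$. On $\Theta_0^n$, the function $p_0$ takes finitely many values, and each value identifies the pieces containing $q_1,\dots,q_n$. Hence some continuous $\varphi:[0,\infty)\to[\min f,\max f]$ satisfies $|\varphi(p_0)-f|\le\varepsilon/2$ there. Put $p_t=\varphi(p_0)$ for $t\ge1$, and apply Proposition 1 with accuracy $\varepsilon/2$. ∎

**Corollary 1.** *Let $N\ge2$ and let $\Theta_0$ be finite.*

*(i) Every subset of $\Theta_0^n$ equals $\mathcal A\cap\Theta_0^n$ for some elementary MAS.*

*(ii) A family $\mathscr F$ of subsets of $\Theta_0$ equals $\{\Theta\subset\Theta_0:\Theta^n\subset\mathcal A\}$ for some MAS if and only if it has the following two properties. It contains $\emptyset$, and a set belongs to it exactly when all its subsets with at most $n$ elements do.*

*Proof.* For (i), take $f=\lambda^\dagger/2$ on the subset and $f=2\lambda^\dagger$ on the rest of $\Theta_0^n$. In (ii), necessity holds because a profile has at most $n$ distinct entries. For sufficiency, apply (i) to the profiles whose set of entries belongs to $\mathscr F$. ∎

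In particular, for $N\ge2$, no fixed finite set of test profiles can replace the maximization over the box in [1, Algorithm 1].

Two steps are necessary in (i) when $n\ge2$ and $|\Theta_0|\ge2$. For $N=1$, each demand is the derivative of a concave function of the price, so it is nonincreasing. Lemma 1 then gives
$$\mathcal A=\Big\{\mathbf q:\ \sum_iD_{i0}(q_i,\lambda^\dagger)\le C(0)\Big\}.$$
Fix $q_3,\dots,q_n$. If $(q_1,q_2)=(a,a)$ and $(b,b)$ are admissible, then so is at least one of $(a,b)$ and $(b,a)$.

## V. LONG HORIZONS

**Theorem 2.** *Every horizon $N\ge\lfloor n/2\rfloor+3$ is universal for $n$ agents, and the MAS can be chosen elementary.*

Let $L=\lfloor n/2\rfloor+1$, so that $2L>n$. The first $L$ prices will publish sums of functions of the individual weights. One more price will flag an exceptional set. Given these prices, a final sum will separate $K_+$ from $K_-$.

### A. Additive Maps Without Short Cycles

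Lists may contain repetitions. Two lists are *$\rho$-matched* if some bijection between them moves every entry by at most $\rho$.

We use two standard facts about semialgebraic sets [16]. Their dimension does not increase under projection or closure. Also, it is at most the dimension of a projection plus the largest dimension of a fiber.

**Lemma 3.** *For every positive integer $\bar k$, there are continuous strictly monotone functions $F_{ij}:\mathcal I\to\mathbb R$, $i\in\mathcal V$, $1\le j\le L$, such that $\Phi(\mathbf q)=(\sum_iF_{ij}(q_i))_{j=1}^L$ has the following property.*

*For each $\rho>0$ there is $\eta(\rho)>0$ such that two lists of $k\le\bar k$ profiles are $\rho$-matched whenever*

- *all their $\Phi$-values are within $\eta(\rho)$ of one another, and*
- *for each $i$, their lists of $i$th coordinates are $\eta(\rho)$-matched.*

*Proof.* Call a finite subset of $\mathbb R^n$ a *circuit* if the tuples $([q_1],\dots,[q_n])$ of its points form a minimal linearly dependent set. A circuit has $k\ge3$ points, and every value taken by a coordinate on it is taken at least twice. Thus the ordered circuits with $k$ points form a semialgebraic set of dimension at most $nk/2$.

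Let $\mathcal F$ be the space of arrays $(F_{ij})$ of polynomials of degree at most $2\bar k$. Fix a circuit with $k\le2\bar k$ points. Its tuples have rank $k-1$. By interpolation, the possible restrictions of one component of $\Phi$ to the circuit form a space of dimension $k-1$, which contains the constants. Requiring $\Phi$ to be constant on the circuit therefore imposes $L(k-2)$ independent linear conditions on $F$.

Consider the pairs $(F,\mathbf q)$ such that $\mathbf q$ lies on a $k$-point circuit inside a fiber of $\Phi$. They form a semialgebraic set of dimension at most
$$\dim\mathcal F+\frac{nk}2-L(k-2)<\dim\mathcal F+n,$$
because $2L>n$ and $k>2$. Choose $(F,\mathbf q^0)$ outside the closures of these sets for all $k\le2\bar k$, with every $F'_{ij}(q_i^0)\ne0$. Identify a small cube around $\mathbf q^0$ with $\Omega$ by an affine change of each coordinate. Then the $F_{ij}$ are strictly monotone, and no fiber in $\Omega$ contains a circuit with at most $2\bar k$ points.

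This proves the assertion with $\rho=\eta=0$. Indeed, if the two lists differed as multisets, cancelling their common entries would leave a linear dependence, whose support contains a circuit. The assertion for $\rho>0$ follows by compactness. ∎

### B. Staircases and the Exceptional Set

Let $K_\pm$ be nonempty disjoint compact sets at distance $\Delta$. Put $K=K_+\cup K_-$, let $\sigma=\pm1$ on $K_\pm$, and let $r=2nL$.

Choose $\bar k\ge r^2$ with the following property.

**(R)** If two subsets of $\{1,\dots,Lr\}^n$ carry probability vectors with the same $n$ marginals, then they carry such vectors whose entries have a common denominator at most $\bar k$.

This is possible because there are finitely many pairs of subsets, and each pair defines a rational polytope. Take $F_{ij}$ from Lemma 3, and set
$$\rho=\tfrac12\min\{\Delta,\eta(\Delta/2)\},\qquad \eta_0=\min\{\eta(\rho),\eta(\Delta/2)\}.$$

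Cut $\mathcal I$ into short intervals, labelled cyclically by $1,\dots,L$. Approximate $F_{ij}$ uniformly by a continuous function $\tilde F_{ij}$ that is affine on the intervals labelled $j$ and constant on the others. Let $\mathcal Z_{ij}$ be its finite set of values at the endpoints of the intervals. Put $\tilde\Phi(\mathbf q)=(\sum_i\tilde F_{ij}(q_i))_j$.

With short enough intervals, and after a small perturbation of the endpoint values, the following hold.

**(S1)** Every level set of $\tilde F_{ij}$ has diameter at most $\eta_0$, and $\Phi$ varies by at most $\eta_0$ on each fiber of $\tilde\Phi$.

**(S2)** For each $j$, the sets $\mathcal Z_{1j},\dots,\mathcal Z_{nj}$ are disjoint, and their union is linearly independent over $\mathbb Q$.

**(S3)** For each $\mathbf q$, the $L$ sets $G_j(\mathbf q)=\{i:\tilde F_{ij}(q_i)\notin\mathcal Z_{ij}\}$ are pairwise disjoint.

For a list $P$ of points of $K$, define
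$$\sigma(P)=\sum_{\mathbf q\in P}\sigma(\mathbf q),\qquad \nu_{ij}(P)=\sum_{\mathbf q\in P}\sigma(\mathbf q)\,[\tilde F_{ij}(q_i)].$$
If $P$ lies in the fiber $\tilde\Phi=\mathbf s$, then
$$\sum_i\int z\,d\nu_{ij}(P)(z)=\sigma(P)s_j.\tag{6}$$

Call $P$ *$j$-tied* if it has between $1$ and $r$ entries, lies in one fiber of $\tilde\Phi$, and $\nu_{ij}(P)$ is supported on $\mathcal Z_{ij}$ for every $i$. Let $E$ be the set of points occurring in a $j$-tied list for some $j$. The defining conditions are closed, so $E$ is compact.

**Lemma 4.** *In each fiber of $\tilde\Phi$, the set $E$ is covered by $Lr$ balls of radius $\rho$.*

*Proof.* Let $P$ be $j$-tied. If $\sigma(P)=0$, then (6) and (S2) give $\nu_{ij}(P)=0$ for all $i$. By (S1) and Lemma 3, the entries of $P$ in $K_+$ are then $\rho$-matched with those in $K_-$. This is impossible since $\rho<\Delta$. Hence $\sigma(P)\ne0$.

Let $P'$ be another $j$-tied list in the same fiber. By (6) and (S2),
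$$\sigma(P')\nu_{ij}(P)-\sigma(P)\nu_{ij}(P')=0\qquad\text{for all }i.$$
Give each entry $\mathbf q$ of $P$ the multiplicity $\sigma(P')\sigma(\mathbf q)$, and each entry of $P'$ the multiplicity $-\sigma(P)\sigma(\mathbf q)$. The positive and the negative multiplicities define two lists of equal length at most $r^2$. By (S1) and Lemma 3, these are $\rho$-matched.

Two entries of $P'$ in opposite lists are at distance at least $\Delta$. So every entry of $P'$ is matched with an entry of $P$. Thus $r$ balls suffice for each $j$. ∎

Let $E_i=\{(\tilde\Phi(\mathbf q),q_i):\mathbf q\in E\}$, and define the flag
$$T(\mathbf q)=\sum_i\operatorname{dist}\big((\tilde\Phi(\mathbf q),q_i),E_i\big).$$
If $E$ is empty, put $T=1$.

### C. Separation on Each Fiber

**Lemma 5.** *Let $X$ be a fiber of $(\tilde\Phi,T)$. There are no Borel probability measures on $X\cap K_+$ and on $X\cap K_-$ with the same $n$ marginals.*

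*Proof. Case 1: $T=0$ on $X$.* For $\mathbf q\in X$, each $q_i$ is the $i$th coordinate of a point of $E$ in the same fiber of $\tilde\Phi$. By Lemma 4, the $i$th projection of $X$ splits into at most $Lr$ Borel sets of diameter at most $2\rho$. This labels the points of $X$ by elements of $\{1,\dots,Lr\}^n$.

Suppose the two measures exist. Apply (R) to the labels occurring in $X\cap K_+$ and in $X\cap K_-$, and choose a point for each label in each set. We obtain lists of equal length at most $\bar k$, one in each set, whose $i$th coordinates are $2\rho$-matched for every $i$. Since $2\rho\le\eta(\Delta/2)$, (S1) and Lemma 3 show that the lists are $\Delta/2$-matched. This contradicts the definition of $\Delta$.

*Case 2: $T>0$ on $X$.* Now $X\cap E=\emptyset$. Fix $j$. For $z\notin\mathcal Z_{ij}$, let $w_i^\pm(z)$ be the least length of a list $P$ in $X\cap K$ such that

- $\nu_{ij}(P)$ equals $\pm[z]$ outside $\mathcal Z_{ij}$, and
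- $\nu_{i'j}(P)$ vanishes outside $\mathcal Z_{i'j}$ for all $i'\ne i$.

Put $w_i^\pm(z)=\infty$ if there is no such list or if $z\in\mathcal Z_{ij}$. Define
$$\omega_i^\pm=\max\Big\{0,\,1-\frac{w_i^\pm}{2L}\Big\},\qquad g_j(\mathbf q)=\sum_i(\omega_i^+-\omega_i^-)(\tilde F_{ij}(q_i)).$$
By (6), each $\omega_i^\pm$ has finite support. So $g_j$ is a sum of bounded Borel functions of single coordinates. We claim that
$$\sigma(\mathbf q)g_j(\mathbf q)\ge2-|G_j(\mathbf q)|-\frac1{2L}\qquad\text{on }X\cap K.\tag{7}$$

By symmetry, assume $\mathbf q\in K_+$. Write $G=G_j(\mathbf q)$, and evaluate $w_i^\pm$ and $\omega_i^\pm$ at $\tilde F_{ij}(q_i)$.

Suppose $w_i^-<2L$ for every $i\in G$. Then $\mathbf q$, together with the corresponding lists, forms a $j$-tied list, since its length is at most $1+n(2L-1)\le r$. This contradicts $\mathbf q\notin E$. Hence some $i_0\in G$ has $\omega_{i_0}^-=0$.

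Let $G'=G\setminus\{i_0\}$. Joining $\mathbf q$ to the lists for $i\in G'$ shows that $w_{i_0}^+\le1+\sum_{i\in G'}w_i^-$. Therefore
$$\omega_{i_0}^+\ge1-\frac1{2L}-\sum_{i\in G'}(1-\omega_i^-).$$
Indeed, the right side is negative if some $\omega_i^-$ in the sum vanishes, and otherwise $1-\omega_i^-=w_i^-/(2L)$ for all $i\in G'$. It follows that
$$g_j(\mathbf q)\ge\omega_{i_0}^+-\sum_{i\in G'}\omega_i^-\ge1-\frac1{2L}-|G'|,$$
which is (7).

Sum (7) over $j$ and use (S3). On $X\cap K$ we obtain
$$\sigma\sum_jg_j\ge2L-n-\tfrac12>0.$$
Two measures with the same marginals would give $\sum_jg_j$ the same integral, which is impossible. ∎

*Proof of Theorem 2.* If $K_+$ or $K_-$ is empty, apply Proposition 1 with constant prices. Otherwise, let $\mathbf y=(\tilde\Phi,T):\Omega\to\mathbb R^{L+1}$, and let $X$ be a fiber of $\mathbf y$ that meets both sets.

The tuples of marginals of probability measures on $X\cap K_+$ and on $X\cap K_-$ form two convex, weak* compact sets. By Lemma 5 they are disjoint. The Hahn–Banach theorem gives continuous functions $\psi_i$ such that the minimum of $\sum_i\psi_i(q_i)$ on $X\cap K_+$ exceeds its maximum on $X\cap K_-$. After subtracting a constant, $\sigma\sum_i\psi_i(q_i)>0$ on $X\cap K$. If a fiber misses one of the sets, constant functions achieve the same.

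By compactness of $K$, the functions chosen for one fiber also work on all nearby fibers. A partition of unity on $\mathbb R^{L+1}$ therefore gives continuous functions $\psi_i(q_i,\mathbf y)$ with
$$\sigma(\mathbf q)\sum_i\psi_i(q_i,\mathbf y(\mathbf q))>0\qquad\text{on }K.$$

For small $\kappa>0$, define
$$\begin{aligned}\pi(p_{j-1})&=\pi(\lambda^\dagger/2)+\kappa y_j,\qquad 1\le j\le L+1,\\ \pi(p_{L+1})&=\pi(\lambda^\dagger)-\kappa\sum_i\psi_i(q_i,\mathbf y),\end{aligned}$$
and put $p_t=\lambda^\dagger/2$ for $t>L+1$. This uses $L+2\le N$ steps. Each $y_j$ is a continuous function of $p_{j-1}$, so the recursion has the form (3).

Every $p_t$ with $t\ne L+1$ is below $\lambda^\dagger$. Since $\pi$ is decreasing, $p_{L+1}$ is below $\lambda^\dagger$ on $K_-$ and above it on $K_+$. These strict inequalities hold on compact sets, so Proposition 1 with small $\varepsilon$ completes the proof. ∎

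## VI. SHORT HORIZONS

Call a subset of a cube *spanning* if it is compact, connected, and meets two opposite faces. Along a spanning set of profiles, some agent's weight runs through all of $\mathcal I$.

**Theorem 3.** *Consider any MAS of Section II. Split its agents into two coalitions of sizes $n_1,n_2\ge N+1$. Then there are spanning sets $\Gamma_1\subset\mathcal I^{n_1}$ and $\Gamma_2\subset\mathcal I^{n_2}$ such that $\boldsymbol\lambda^*$ is constant on $\Gamma_1\times\Gamma_2$.*

We use three classical facts about the covering dimension of compact metric spaces.

**(D1)** For a continuous map from such a space to $\mathbb R^k$, the space of connected components of its fibers has dimension at most $k$. This combines the monotone–light factorization [15] with Hurewicz's theorem on maps that lower dimension [14, Ch. VI].

**(D2)** A countable union of closed subsets of dimension at most $k$ has dimension at most $k$ [14, Ch. III].

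**(D3)** A continuous map from an $n$-cube to such a space of dimension less than $n$ has a fiber meeting two opposite faces. This follows by pulling back a fine cover and applying Lebesgue's covering theorem [14, Ch. IV].

*Proof.* Write $\mathbf q=(\mathbf a,\mathbf b)$, and let $\mathbf D^1(\mathbf a,\boldsymbol\lambda)$ and $\mathbf D^2(\mathbf b,\boldsymbol\lambda)$ be the total demands of the coalitions. Let $\Gamma_1(\mathbf q)$ be the connected component containing $\mathbf a$ of
$$\{\mathbf a':\ \mathbf D^1(\mathbf a',\boldsymbol\lambda^*(\mathbf q))=\mathbf D^1(\mathbf a,\boldsymbol\lambda^*(\mathbf q))\},$$
and define $\Gamma_2(\mathbf q)$ likewise. By Lemma 1, the price is constant on each *block* $\Gamma_1(\mathbf q)\times\Gamma_2(\mathbf q)$. Hence the blocks partition $\Omega$.

If $\mathbf q^k\to\mathbf q$, then every Hausdorff limit point of $\Gamma_j(\mathbf q^k)$ is connected, and by continuity it lies in $\Gamma_j(\mathbf q)$. Thus the partition defines a closed equivalence relation, and its quotient is compact and metrizable. For the same reason, the sets
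$$S_j=\{\mathbf q:\Gamma_j(\mathbf q)\text{ is spanning}\},\qquad j=1,2,$$
are closed unions of blocks. We must show that they intersect.

Suppose they do not. Urysohn's lemma on the quotient gives a continuous $\chi:\Omega\to[-1,1]$, constant on blocks, with $\chi=-1$ on $S_1$ and $\chi=1$ on $S_2$. Refine the partition by taking the class of $\mathbf q$ to be
$$\begin{cases}\Gamma_1(\mathbf q)\times\{\mathbf b\}&\text{if }\chi(\mathbf q)>0,\\ \{\mathbf a\}\times\Gamma_2(\mathbf q)&\text{if }\chi(\mathbf q)<0,\\ \Gamma_1(\mathbf q)\times\Gamma_2(\mathbf q)&\text{if }\chi(\mathbf q)=0.\end{cases}$$
This relation is again closed, so its quotient $Y$ is compact and metrizable. No class is spanning. Hence $\dim Y\ge n$ by (D3).

Now evaluate the demands at equilibrium and put
$$\boldsymbol\zeta=\boldsymbol\lambda^*+\mathbf D^1+\mathbf D^2-\mathbf C\in\mathbb R^N.$$
By (1), the positive part of $\boldsymbol\zeta$ is the price, and its negative part is the unused supply. So $\boldsymbol\zeta$ determines both $\boldsymbol\lambda^*$ and $\mathbf D^1+\mathbf D^2$. With Lemma 1, this shows that the three kinds of classes are the components of the fibers of
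$$(\boldsymbol\zeta,\mathbf b)\in\mathbb R^{N+n_2},\qquad(\boldsymbol\zeta,\mathbf a)\in\mathbb R^{N+n_1},\qquad(\boldsymbol\zeta,\mathbf D^1)\in\mathbb R^{2N},$$
respectively. Each of these three dimensions is at most $n-1$.

By (D1), the images in $Y$ of the compact sets $\{\chi\ge1/k\}$, $\{\chi\le-1/k\}$ and $\{\chi=0\}$, for $k\ge1$, have dimension at most $n-1$. They cover $Y$, so (D2) gives $\dim Y\le n-1$, a contradiction. ∎

**Theorem 4.** *No horizon $N<\lfloor n/2\rfloor$ is universal for $n$ agents. Consequently, the least universal horizon $N^*(n)$ satisfies*
$$\lfloor n/2\rfloor\le N^*(n)\le\lfloor n/2\rfloor+3.$$

*Proof.* Since $n\ge2N+2$, we can fix coalitions as in Theorem 3. Let $k=n+1$. A *grid* is a product of $k$ distinct points of $\mathbb R^{n_1}$ with $k$ distinct points of $\mathbb R^{n_2}$.

Consider polynomials $g(\mathbf a,\mathbf b)$ of degree less than $k$ in $\mathbf a$ and in $\mathbf b$. They interpolate arbitrary values on a grid. Being constant on a given grid therefore imposes $k^2-1$ independent linear conditions. Grids depend on only $kn<k^2-1$ parameters. By a semialgebraic dimension count, some $g$ is nonconstant on every grid.

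Now restrict to grids in $\Omega$ whose points, in each factor, are at mutual distance at least $(\delta_{\max}-\delta_{\min})/n$. These form a compact family, so $g$ varies by at least some $c>0$ on each of them.

Every product of two spanning sets contains such a grid and is connected. Its image under $g$ thus contains a closed interval of length $c$. Hence it meets both of the disjoint compact sets
$$K_-=\{\mathbf q\in\Omega:g(\mathbf q)\in c\mathbb Z\},\qquad K_+=\{\mathbf q\in\Omega:g(\mathbf q)\in c(\mathbb Z+\tfrac12)\}.$$
By Theorem 3, in every MAS some point of $K_-$ and some point of $K_+$ have the same price trajectory. No admissible set separates them. The upper bound on $N^*(n)$ is Theorem 2. ∎

## VII. AN EXAMPLE

The constructions above use large agents. The following exact example shows that the top corner of a box can already mislead for small ones.

**Example 1.** Let $n=N=2$, $\mathbf R_i=\mathbf H_i=1$, $\mathbf C=(625,1)$ and $\lambda^\dagger=30$. Take
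$$\mathbf A_1=\mathbf I,\qquad \mathbf B_1=\begin{bmatrix}1\\0\end{bmatrix},\qquad \mathbf x_1(0)=\begin{bmatrix}169/8\\0\end{bmatrix},$$
$$\mathbf A_2=\begin{bmatrix}0&1\\0&0\end{bmatrix},\qquad \mathbf B_2=\begin{bmatrix}1/4\\0\end{bmatrix},\qquad \mathbf x_2(0)=\begin{bmatrix}0\\15/2\end{bmatrix}.$$
Put $z_1=169/8+u_1(0)$ and $z_2=z_1+u_1(1)$. The stationarity conditions are
$$(1+\lambda_0)u_1(0)=-q_1(z_1+z_2),\qquad(1+\lambda_1)u_1(1)=-q_1z_2,$$
$$(1+\lambda_0)u_2(0)=-q_2(30+u_2(0))/16,\qquad u_2(1)=0.$$
Both rows below satisfy these conditions and exhaust the supply.

| $(q_1,q_2)$ | $(u_1(0),u_1(1))$ | $u_2(0)$ | $(\lambda_0^*,\lambda_1^*)$ |
|---|---|---|---|
| $(192,192)$ | $(-20,-1)$ | $-15$ | $(11,23)$ |
| $(8,192)$ | $(-15,-1)$ | $-20$ | $(5,40)$ |

The top corner of $[8,192]^2$ is admissible, but the box is not. With the lower weight, agent 1 buys less at step $0$ and reaches the scarce step $1$ with a larger state. The price at that step then exceeds the threshold.

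## VIII. CONCLUSIONS AND FUTURE WORKS

For scalar weights in a compact positive interval, we have shown that two time steps allow every admissible set on a finite menu. We have also shown that the least horizon at which admissible sets separate all pairs of disjoint compact sets lies between $\lfloor n/2\rfloor$ and $\lfloor n/2\rfloor+3$. Convexity and stability alone therefore do not justify certifying a range of preferences from sampled profiles. Further information is needed, such as the norm bounds used in [1].

We have not determined the exact value of $N^*(n)$ among the four candidates. Our constructions also give no useful bound on the dimensions, input gains or initial states of the agents. It remains open which admissible sets occur when these are bounded.
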